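# A Short Hardness Proof for Interval-Based Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an interval-based qualitative probabilistic network, the influence computed for a node can depend on the order in which its incoming influences are added. Kwisthout and Tel proved that it is NP-hard to decide whether some order gives a result sharper than $[-1,1]$. As in their proof, we evaluate each node from its parents and leave the order of the additions free. We prove their theorem by a short transformation from PARTITION that needs no clause gadgets. With endpoints given as fractions in binary, the transformation also shows hardness for series-parallel networks. A second short transformation shows hardness, on general acyclic networks, when all endpoints lie in $\{-1,0,1\}$. This includes their result for intervals discretised into blocks of length $\frac14$.

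## 1 Introduction

Qualitative probabilistic networks [9] describe the influence of one variable on another by a sign. Signs can be propagated in polynomial time [2], but opposite signs combine into an uninformative answer. To retain more information, Renooij and Van der Gaag introduced signs of different strengths [6] and influence intervals [7]. The addition of such intervals is not associative, so some orders of evaluation may be informative while others are not.

Kwisthout and Tel [4, Theorem 4] showed that deciding whether an informative order exists is NP-hard. Their transformation from 3SAT, the only earlier proof of which we are aware, uses a gadget for each variable, a subnetwork with several arithmetic stages for each clause, a chain that joins the clauses, and an output stage that detects an exponentially small gap. They then adapt it to discretised intervals.

We retain their idea that a non-associative sum of three terms can make a binary choice. Our observation is that the two endpoints of a single interval can then record the two sides of a partition, and that one multiplication by $[-1,1]$ tests both sides at once. Everything after the variable gadgets is thus replaced by two nodes. Number problems have been used before to prove hardness for credal networks [5, 8]. Those results, like the results on semi-qualitative networks in [1], concern exact probability bounds rather than orders of evaluation.

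Section 2 defines the problem, and Section 3 proves the theorem and draws a consequence for bounded treewidth. Section 4 treats discretised intervals, which also gives hardness in the strong sense. Section 5 concludes. The only results used without proof are the NP-completeness of PARTITION and of 3SAT [3].

## 2 Interval Networks

An *interval network* is a directed acyclic graph in which each arc $(V,W)$ carries an interval $F(V,W)\subseteq[-1,1]$. Endpoints are fractions of integers written in binary. Influences are combined by the operators

$$[p,q]\otimes[r,s]=[\min\{pr,ps,qr,qs\},\ \max\{pr,ps,qr,qs\}],$$

$$[p,q]\oplus[r,s]=[p+r,\ q+s]\cap[-1,1].$$

Both are commutative. For intervals that contain $0$, the order of addition is irrelevant: if all $x_k,y_k\in[0,1]$, then every order and bracketing gives

$$[-x_1,y_1]\oplus\dots\oplus[-x_t,y_t]=\Big[-\min\big(1,\textstyle\sum_k x_k\big),\ \min\big(1,\sum_k y_k\big)\Big]. \tag{1}$$

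This follows by induction, since $\min(1,\min(1,x)+\min(1,y))=\min(1,x+y)$ for $x,y\ge0$.

### 2.1 Problem definition

The decision problem of [4] is the following.

**iPieqnetd**

**Instance:** An interval network, an instantiated node $A$, and another node $B$.

**Question:** Can the influences be combined in an order for which the influence computed at $B$ is a strict subset of $[-1,1]$?

We spell out the evaluation, which is the one used in the hardness proof of [4]. In that proof and in ours, $A$ is instantiated with the value $[1,1]$ and influence flows from $A$ along the arcs. (In our networks $A$ is the only node without parents, so its active trails are the directed paths leaving it.) An arc $(V,W)$ *contributes* to $W$ the value of $V$ multiplied by $F(V,W)$. The value of $W$ is the $\oplus$-sum of its contributions, in an order that may be chosen separately at each node.

No order produces an empty interval in any network below, so no convention for that case is needed.

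## 3 Complexity of the problem

An instance of PARTITION consists of positive integers $a_1,\dots,a_n$, written in binary. Writing $a(J)=\sum_{i\in J}a_i$, it asks whether $a(J)$ is half of the total for some $J\subseteq\{1,\dots,n\}$. We may assume that the total is an even number $2T$ and that every $a_i\le T$, since otherwise the answer is no.

### 3.1 Construction for the proof

A *switch* is a node $X$ with exactly three contributions, namely $[1,1]$, $[-1,-1]$ and $[-1,1]$. To build one, take two new nodes $P$ and $N$ and set

$$F(A,P)=F(A,N)=F(P,X)=[1,1],\qquad F(N,X)=[-1,-1],\qquad F(A,X)=[-1,1].$$

**Lemma 1** *The possible values of a switch are exactly $[0,1]$, $[-1,0]$ and $[-1,1]$.*

**Proof.** By commutativity, only the choice of the last term matters:

$$\begin{aligned}
([-1,1]\oplus[-1,-1])\oplus[1,1]&=[-1,0]\oplus[1,1]=[0,1],\\
([-1,1]\oplus[1,1])\oplus[-1,-1]&=[0,1]\oplus[-1,-1]=[-1,0],\\
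([1,1]\oplus[-1,-1])\oplus[-1,1]&=[0,0]\oplus[-1,1]=[-1,1].\qquad\square
\end{aligned}$$

The network for a PARTITION instance consists of $A$, switches $X_1,\dots,X_n$, and two further nodes $S$ and $B$, with

$$F(X_i,S)=[w_i,w_i],\quad\text{where } w_i=\frac{a_i}{T+1},\qquad\text{and}\qquad F(S,B)=[-1,1].$$

**Example 2** *For the numbers $1,2,3$ we have $T=3$, and the weights are $\frac14,\frac24,\frac34$. Setting $X_1$ and $X_2$ to $[0,1]$ and $X_3$ to $[-1,0]$ gives $[-\frac34,\frac34]$ at both $S$ and $B$. Changing $X_2$ to $[-1,0]$ gives $[-1,\frac14]$ at $S$, and hence $[-1,1]$ at $B$.*

### 3.2 NP-hardness proof

**Theorem 3** *iPieqnetd is NP-hard.*

**Proof.** The network above can be built in polynomial time. Fix any order of evaluation. Let $L$ be the set of indices $i$ for which $X_i$ has lower endpoint $-1$, and let $R$ be the set of those for which it has upper endpoint $1$. By Lemma 1, every index lies in $L\cup R$, and all other endpoints of switches are $0$. So (1) shows that the value of $S$ is $[-x,y]$, where

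$$x=\min\Big(1,\frac{a(L)}{T+1}\Big),\qquad y=\min\Big(1,\frac{a(R)}{T+1}\Big).$$

The value of $B$ is then $[-x,y]\otimes[-1,1]=[-\max(x,y),\max(x,y)]$. This is a strict subset of $[-1,1]$ if and only if

$$a(L)\le T\quad\text{and}\quad a(R)\le T. \tag{2}$$

If (2) holds, then $a(L)=T$, because $a(L)+a(R)\ge 2T$. Conversely, suppose that $a(J)=T$. Set $X_i$ to $[-1,0]$ for $i\in J$ and to $[0,1]$ for $i\notin J$. Then $L=J$ and $R$ is its complement, so (2) holds. Hence an informative order exists if and only if the PARTITION instance has a solution. $\square$

### 3.3 On restricted networks

Kwisthout and Tel suggest that bounded treewidth might permit efficient algorithms [4, Section 6]. For iPieqnetd with endpoints in binary, bounded treewidth does not give polynomial time unless P = NP.

**Corollary 4** *With endpoints in binary, iPieqnetd is NP-hard on series-parallel networks in which every node has at most three parents and the moral graph has treewidth at most three.*

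**Proof.** Replace $S$ by a path $S_1,\dots,S_n$, with $F(S_{i-1},S_i)=[1,1]$, $F(X_i,S_i)=[w_i,w_i]$ and $F(S_n,B)=[-1,1]$. By (1), $S_n$ has the value that $S$ had.

A switch consists of three parallel paths. The part of the network from $A$ to $S_i$ is the parallel composition of the $i$-th switch and the part from $A$ to $S_{i-1}$, each extended by one arc. By induction, the network is series-parallel.

To decompose the moral graph, arrange the bags $\{A,X_i,S_{i-1},S_i\}$ in a path, omitting $S_0$. Attach to the $i$-th bag the bag containing $A$ and the three nodes of the $i$-th switch, and attach $\{S_n,B\}$ to the last one. Every bag has at most four nodes. $\square$

**Remark 5** The problem does not require that some probability distribution respects all the intervals, but Theorem 3 also holds under that requirement. In each switch use $F(P,X)=[\frac12,1]$ and $F(N,X)=[-1,-\frac12]$. The three orders of Lemma 1 then give $[-\frac12,1]$, $[-1,\frac12]$ and $[-1,1]$. Put $F(X_i,S)=[0,\frac{2a_i}{3T+1}]$. In the proof we now have $x=\min(1,\frac{2T+a(L)}{3T+1})$, and likewise for $y$ and $R$, so condition (2) is unchanged. For a distribution on $0/1$ variables that respects these intervals, let $P$ and $N$ copy $A$, let $X$ equal $1$ with probability $(1+P-N)/2$, and let $S$ and $B$ ignore their parents.

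## 4 Operator variants

A *relaxation scheme* [4] replaces the outcome of each operation by an interval that contains it. For a positive integer $k$, the scheme

$$R_{1/k}([p,q])=\big[\lfloor kp\rfloor/k,\ \lceil kq\rceil/k\big]$$

rounds outwards to blocks of length $1/k$. Hardness under $R_{1/4}$ is shown in [4, Section 5]. With the same switch as above, we can avoid fractions altogether. We borrow two further devices from the clause construction of [4]: adding $[1,1]$ to a literal, and multiplying by $[0,1]$ to normalise a positive interval.

Given a 3SAT formula, build a network from $A$, $B$ and the following parts.

- For each variable $u_i$, there is a switch $X_i$.
- For each literal $\ell\in\{u_i,\neg u_i\}$, there is a node $Y_\ell$. It has an arc $[1,1]$ from $A$, and an arc from $X_i$ that carries $[1,1]$ if $\ell=u_i$ and $[-1,-1]$ if $\ell=\neg u_i$.
- For each clause, there is a path from $A$ to $B$ with one new inner node for each literal $\ell$ of the clause. This node also has an arc $[1,1]$ from $Y_\ell$. The first arc of the path carries $[-1,1]$, and the others carry $[0,1]$.

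**Theorem 6** *iPieqnetd is NP-hard when all endpoints lie in $\{-1,0,1\}$. It remains so under every relaxation scheme that leaves the intervals with such endpoints unchanged, and in particular under $R_{1/k}$ for every $k\ge1$.*

**Proof.** The network can be built in polynomial time. Fix any order of evaluation. Call $u_i$ *selected* if $X_i$ has value $[0,1]$, and call $\neg u_i$ selected if $X_i$ has value $[-1,0]$. The contribution of $X_i$ to $Y_\ell$ is $[0,1]$ if $\ell$ is selected, and $[-1,0]$ or $[-1,1]$ otherwise. So $Y_\ell$ has value $[1,1]$ if $\ell$ is selected, and $[0,1]$ otherwise.

Now follow the path of a clause. Its first arc contributes $[-1,1]$. If the arc entering the node for $\ell$ contributes $s$, then the arc leaving it contributes $(s\oplus Y_\ell)\otimes[0,1]$, which is:

| | $\ell$ not selected | $\ell$ selected |
|---|---|---|
| $s=[-1,1]$ | $[-1,1]$ | $[0,1]$ |
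| $s=[0,1]$ | $[0,1]$ | $[0,1]$ |

The path therefore contributes $[0,1]$ to $B$ if the clause contains a selected literal, and $[-1,1]$ otherwise. By (1), $B$ has value $[0,1]$ if every clause contains a selected literal, and $[-1,1]$ otherwise.

A literal and its negation are never both selected, so in the first case the selected literals extend to a satisfying assignment. Conversely, by Lemma 1, the switches can select exactly the true literals of any assignment. Thus an informative order exists if and only if the formula is satisfiable.

Finally, every intermediate result has endpoints in $\{-1,0,1\}$, so the stated relaxation schemes do not alter any evaluation. $\square$

## 5 Conclusion

One application of PARTITION proves the NP-hardness theorem of Kwisthout and Tel, and with endpoints in binary it does so already on series-parallel networks. This argument does not exclude pseudo-polynomial algorithms for bounded treewidth. On general networks, Theorem 6 shows that large numbers are not needed. If the arcs carry only the four intervals $[0,0]$, $[0,1]$, $[-1,0]$ and $[-1,1]$ of the ordinary signs, then (1) makes the order irrelevant, and admitting $[1,1]$ and $[-1,-1]$ as well makes the problem NP-hard. Our results do not determine the complexity of inference with the enhanced sign operators of [6].
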